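# The Price of a Projection Layer: Sharp Estimation Rates of GANs on Low-Dimensional Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liao, Zha and Zhao showed that a generative adversarial network (GAN) learns a distribution on an unknown $q$-dimensional subspace of $\mathbb R^d$ when its discriminator first projects the input to $q$ dimensions. For nonlinear $q$-dimensional mixtures they obtained the rate $n^{-1/(q+\delta)}$, using an unprojected discriminator of size about $n^{d/q}$. We determine how far the projection architecture extends to mixtures. If the discriminator projects to $k$ dimensions and the generator ranges over the Lipschitz mixture model, the best Wasserstein rate exponent valid for all ambient dimensions and numbers of components is

$$\frac{1}{\max\{2,\min\{k,q\}\}}\left(1-\frac{q}{\max\{k,q+2\}}\right).$$

The lower bound holds for every global minimizer of the training objective, although the model is well specified. The exponent is not monotone in $k$. For $q\ge3$, the choice $k=q$ is among the worst: it raises the sample complexity from $\epsilon^{-q}$ to about $\epsilon^{-q(q+2)/2}$, while $k=1$ needs only about $\epsilon^{-(q+2)}$ samples.

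## 1 Introduction

A GAN [2] estimates a distribution $\mu$ on $\mathbb R^d$ from the empirical distribution $\hat\mu_n$ of $n$ independent samples. Given a generator class $\mathcal G$, a discriminator class $\mathcal F$ and a latent distribution $\rho$, it solves

$$\min_{g\in\mathcal G}\ d_{\mathcal F}(g_\sharp\rho,\hat\mu_n),\qquad d_{\mathcal F}(\nu,\nu')=\sup_{f\in\mathcal F}\ \nu(f)-\nu'(f). \tag{1}$$

Chen, Liao, Zha and Zhao [1] analyze (1) for two kinds of low-dimensional data. For data on a $q$-dimensional subspace [1, Section 4], their discriminators have the form $f(V^\top x)$, where $V\in\mathbb R^{d\times q}$ is a trainable "anti-projection" layer. They prove the rate $\tilde O(n^{-1/(q+2)})$, with network sizes that depend only weakly on $d$. For mixtures of nonlinear $q$-dimensional components [1, Section 5], they drop this layer. They prove the rate $n^{-1/(q+\delta)}$ and point out that the discriminator size is now exponential in $d$.

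The difference between the two architectures raises three questions.

- *(Q1).* Does the projection layer preserve the fast rate on nonlinear mixtures?
- *(Q2).* If not, what is the best rate with a layer of width $k$?
- *(Q3).* Is the loss an artifact of the error analysis, or does the optimizer of (1) actually suffer it?

### 1.1 Main results

Throughout the paper, put

$$s=\max\{2,\min\{k,q\}\},\qquad \ell=\max\{k,q+2\},\qquad \kappa=\frac1s\Big(1-\frac q\ell\Big). \tag{2}$$

The data distribution is a mixture of $K$ Lipschitz pushforwards of the uniform distribution on $[0,1]^q$. The generator ranges over the same model.

**Upper bound.** For every $\delta>0$, each GAN solution $\hat\nu$ satisfies

$$\mathbb E\,W_1(\hat\nu,\mu)\le Cd^2n^{-\kappa+\delta},$$

with $C$ independent of $n$ and $d$.

**Lower bound for every solution.** Our main result is the converse. Let $d>\ell$, and let $K$ and the diameter of the domain be sufficiently large constants. For each large $n$, the model contains a distribution $\mu$ such that, with probability at least $1/4$, every solution satisfies

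$$W_1(\hat\nu,\mu)\ge n^{-\kappa d/(d-q)}(\log n)^{-C}.$$

The two exponents meet as $d\to\infty$, which answers all three questions.

In our example, one part of $\mu$ requires many components to generate, yet all of its $k$-dimensional projections resemble those of a single component. Another part has sampling noise that additional components can fit. We prove that every minimizer takes components away from the first part and spends them on that noise.

**Roadmap:** Section 2 defines the model and the estimator. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses earlier work. Sections 6 and 7 give the proofs, and Section 8 concludes. Supporting lemmas are proved in the appendices.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nu(f)=\int f\,d\nu$. The Wasserstein-1 distance is $W_1$, and $W_1(\nu,\mathcal M)=\inf_{\nu'\in\mathcal M}W_1(\nu,\nu')$. From now on, $\rho$ is uniform on $I=[0,1]^q$, with $1\le q\le d$. The constant $C$ may change from line to line.

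## 2 Preliminary

### 2.1 Mixture model

For a compact convex set $S$, a *component* in $S$ is a distribution $g_\sharp\rho$ with $g:I\to S$ 1-Lipschitz. Let $\mathcal M_J(S)$ be the set of mixtures of at most $J$ components in $S$, with arbitrary weights. It is compact under $W_1$.

**Assumption 1.** The data distribution $\mu$ belongs to $\mathcal M_K:=\mathcal M_K(\mathcal X)$, where $\mathcal X=[-B,B]^d$.

Up to normalization, this is the mixture assumption of [1] with Hölder index one. Splitting $I$ into equal subcubes gives two facts.

- **(F1)** If $g:I\to S$ is $L$-Lipschitz with $L>0$, then $g_\sharp\rho\in\mathcal M_{\lceil L\rceil^q}(S)$.
- **(F2)** The support of any $\nu\in\mathcal M_J(S)$ is covered by $J\lceil\sqrt q/t\rceil^q$ sets of diameter at most $t$.

### 2.2 Projected Wasserstein distance

Lipschitz discriminators with a projection layer of width $k$ induce the distance [3, 4]

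$$\mathsf P_k(\mu,\nu)=\sup_{V\in\mathbb R^{d\times k},\ \|V\|\le1}W_1(V^\top_\sharp\mu,V^\top_\sharp\nu).$$

It is a seminorm of $\mu-\nu$, is nondecreasing in $k$, and is at most $W_1(\mu,\nu)$. For $k\le d$, the singular value decomposition shows that it suffices to consider $V$ with orthonormal columns.

We use three standard estimates.

- **(T1)** [19] Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$. For distributions on the unit ball of $\mathbb R^p$ and every $j_0\ge0$,
$$W_1(\mu,\nu)\le C_p\Big(2^{-j_0}+\sum_{j=0}^{j_0}2^{-j}\sum_{Q\in\mathcal D_j}|\mu(Q)-\nu(Q)|\Big).$$
- **(T2)** [20] If the support of $\mu$ has diameter at most $R$ and covering numbers $\mathcal N(u)$, then for $0<t\le R$,
$$\mathbb E\,W_1(\hat\mu_n,\mu)\le C\Big(t+n^{-1/2}\int_t^R\sqrt{\mathcal N(u)}\,du\Big).$$
- **(T3)** [21, Theorem 1] If $\mu$ is supported in $[0,1]^p$ and $1\le a<p/2$, then $\mathbb E\,W_a^a(\hat\mu_n,\mu)\le C_{a,p}n^{-a/p}$.

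The next lemma is proved in Appendix A.

**Lemma 1.** *Let $2\le p\le d$, $0\le\beta\le p-2$ and $M\ge2$. Let $\omega$ be a random distribution on the unit ball of $\mathbb R^d$. Assume that it is a function of at most $C_0M$ independent variables, and that changing one variable moves it by at most $C_0/M$ in $W_1$. Assume also that*

$$\sum_{Q\in\mathcal D_j}\operatorname{Var}\big(V^\top_\sharp\omega(Q)\big)\le C_02^{-j\beta}/M$$

*for all $j\ge0$ and all $V\in\mathbb R^{d\times p}$ with orthonormal columns. Then*

$$\mathbb E\,\mathsf P_p(\omega,\mathbb E\omega)\le C(p,C_0)\sqrt d\,M^{-1/(p-\beta)}\log M.$$

Taking $\beta=0$ shows that any distribution $\pi$ on a ball of radius $R$ satisfies, for $\max\{k,2\}\le d$,

$$\mathbb E\,\mathsf P_k(\hat\pi_N,\pi)\le C_kR\sqrt d\,N^{-1/\max\{k,2\}}\log N. \tag{3}$$

### 2.3 GAN solutions and network architectures

**Definition 1.** For $A\ge1$ and $\zeta\ge0$, an *$(A,\zeta)$-solution* is any $\hat\nu\in\mathcal M_K$ with

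$$\mathsf P_k(\hat\nu,\hat\mu_n)\le A\min_{\nu\in\mathcal M_K}\mathsf P_k(\nu,\hat\mu_n)+\zeta.$$

Exact minimizers are the case $(1,0)$. The slack accommodates neural networks, as follows.

The Lipschitz approximation lemma of [1, Section 8] provides ReLU discriminators $f(V^\top x)$ of size $\tilde O(\epsilon^{-k})+O(dk)$ for which

$$\mathsf P_k-2\epsilon\le d_{\mathcal F}\le A\,\mathsf P_k,\qquad A=10k.$$

Suppose the generated distributions lie on $\mathcal X$ and form a set within Hausdorff distance $\epsilon$ of $\mathcal M_K$ under $W_1$. One example is the $K$-branch ReLU generator of [1, Appendix A], with each branch required to be uniformly close to a 1-Lipschitz map.

The output of (1) is then within $\epsilon$ of some $\hat\nu\in\mathcal M_K$. By the displayed inequalities, $\hat\nu$ is an $(A,(A+3)\epsilon)$-solution. Both theorems below therefore apply to these networks.

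## 3 Distribution estimation with a projection layer

For linear data and a generator with a rank-$q$ output layer, width $q$ loses only a constant factor.

**Proposition 1.** *If $\mu$ and $\nu$ are each supported on a $q$-dimensional linear subspace, then $W_1(\mu,\nu)\le2\mathsf P_q(\mu,\nu)$.*

*Proof.* Call the subspaces $S_\mu$ and $S_\nu$. Let $P$ and $P'$ be the orthogonal projections onto $S_\mu$ and $(\mathrm{Id}-P)S_\nu$. Then $W_1(\mu,P_\sharp\nu)\le\mathsf P_q(\mu,\nu)$. Moreover, $P'x=0$ on $S_\mu$ and $P'x=x-Px$ on $S_\nu$. Hence

$$W_1(P_\sharp\nu,\nu)\le\int|P'x|\,d(\nu-\mu)\le\mathsf P_q(\mu,\nu).\qquad∎$$

For mixtures, we obtain the following guarantee.

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds, and let $k\ge1$, $\delta>0$ and $\zeta\le n^{-1/s}$. Every measurable choice of an $(A,\zeta)$-solution satisfies*

$$\mathbb E\,W_1(\hat\nu,\mu)\le Cd^2n^{-\kappa+\delta},$$

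*where $C$ depends only on $q,k,K,B,A$ and $\delta$.*

Without a projection, $\mathsf P_k$ is replaced by $W_1$. The triangle inequality and (T2) then give the rate $\tilde O(n^{-1/\max\{q,2\}})$ for the same generator class. The next section shows that the gap between these rates cannot be removed.

## 4 Lower bound for every GAN solution

**Theorem 2 (Lower bound).** *Fix $q,k\ge1$, $d>\ell$ and $A\ge1$. There is $K_*=K_*(q,k,d,A)$ with the following property. Fix $K\ge K_*$, $B\ge10qK$ and $\delta>0$. For all sufficiently large $n$, there is $\mu\in\mathcal M_K$ such that, with probability at least $1/4$, every $(A,n^{-1/s-\delta})$-solution satisfies*

$$W_1(\hat\nu,\mu)\ge n^{-\kappa d/(d-q)}(\log n)^{-C}.$$

*The constant $C$ does not depend on $n$.*

Letting $d\to\infty$ and using Theorem 1 identifies the exponent.

**Corollary 1.** *For any measurable rule selecting an exact minimizer $\hat\nu$, let $R_n=\sup_{\mu\in\mathcal M_K}\mathbb E\,W_1(\hat\nu,\mu)$. Then*

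$$\inf_{d,K,B}\ \liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\inf_{d,K,B}\ \limsup_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\kappa.$$

**Table 1.** The sharp exponent for $q\ge3$.

| Width | Exponent | Value for $q=10$ |
|---|---|---|
| $k=1,2$ | $1/(q+2)$ | $1/12$ |
| $2\le k\le q$ | $2/(k(q+2))$ | $1/30$ at $k=5$ |
| $q\le k\le q+2$ | $2/(q(q+2))$ | $1/60$ |
| $k\ge q+2$ | $1/q-1/k$ | $1/20$ at $k=20$ |

For $q\ge3$, the result has three consequences.

1. *Matching the intrinsic dimension is a worst choice.* Width $q$ suffices for linear data, but it minimizes $\kappa$. Every width $3\le k<q(q+2)/2$ has a smaller exponent than width one. Between $k=2$ and $k=q$, widening the layer increases the sampling error in the objective without improving the exponent with which the objective controls $W_1$.

2. *The width needed for the fast rate.* For $0<\delta<2$, we have $\kappa\ge1/(q+\delta)$ exactly when $k\ge q(q+\delta)/\delta$. Any width above this threshold retains the mixture rate of [1], and the exponent $d/q$ in the discriminator size becomes $k/q$. No width below the threshold retains that rate for all $d$ and $K$.

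3. *Dropping one dimension already costs a power of $n$.* If $q+2\le k<d$, the exponent in Theorem 2 is
$$\frac1q\cdot\frac{1-q/k}{1-q/d}<\frac1q.$$

## 5 Related work

• **GANs on low-dimensional data.** Rates governed by intrinsic dimension appear in [1, 6, 7, 8]. Stéphanovitch, Aamari and Levrard [9] obtain nearly minimax rates for smooth pushforwards. Apart from the linear case of [1], these guarantees use discriminators that act on all $d$ coordinates.

• **Estimation with projected distances.** Max-sliced GANs [5] use one-dimensional projections. Niles-Weed and Rigollet [4] bound the sampling error of projected Wasserstein distances, and Lemma 1 adapts their net and concentration argument. Lin et al. [10] prove consistency of minimum projected distance estimators in parametric models. Gerber et al. [11] give density estimation guarantees with half-space discriminators. We know of no earlier sharp rate for the minimizer of $\mathsf P_k$ over a nonparametric generative model.

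• **Comparison inequalities.** Bobkov and Götze [12] prove $W_1\lesssim\mathsf P_1^{2/(d+2)}$ on a ball. Niles-Weed and Shkrob [13] show that this exponent is optimal; see also [14]. Barański, Gutman and Śpiewak [15] identify $1-q/k$ as the critical pointwise Hölder exponent for inverting a typical projection on a set of box dimension $q$. Our upper bound combines the methods of [12] and [15]. The threshold $q+2$ in our construction parallels a known transition for occupation measures [16].

• **Lower bounds for minimizers.** Arora et al. [17] show that a small neural net distance need not imply closeness of distributions. Birgé and Massart [18] show that minimum contrast estimators can be suboptimal over large classes.

Two distributions that are close in $\mathsf P_k$ and far in $W_1$ do not by themselves give Theorem 2, since the optimizer might choose correctly between them. The additional step here is to force every optimizer to choose incorrectly.

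## 6 Proof of the lower bound

The hard distribution has three well-separated parts: a hidden part, a noisy part, and point masses that use up the remaining components. We state one lemma for each of the first two parts and one that separates them. Their proofs are in Appendix B.

**• Constructing the hidden part.**

**Lemma 2.** *Let $d>\ell$ and $K_0\ge1$. There are $K_1>K_0$, $b\ge1$ and $C$, depending only on $q,k,d,K_0$, such that the following holds for all large integers $m$. With $\Omega_0=[-b/m,b/m]^d$, there exist $\pi_0\in\mathcal M_{K_1}(\Omega_0)$ and $\pi_*\in\mathcal M_1(\Omega_0)$ satisfying*

$$\mathsf P_k(\pi_0,\pi_*)\le Cm^{-\ell/(\ell-q)}\log m,\qquad W_1\big(\pi_0,\mathcal M_{K_0}(\Omega_0)\big)\ge\tfrac12m^{-d/(d-q)}.$$

**• Constructing the noisy part.** Let $s_0=s$ if $s\ge3$, and $s_0=1$ if $s=2$. In both cases $s_0\le\min\{k,q\}$. Put $Y=[0,\sqrt q]^{s_0}$.

**Lemma 3.** *There are $\gamma\in\mathcal M_1(Y)$ and $c_0>0$, depending only on $q,k$, with the following property. For every $\eta>0$ there is $K_0$ such that, for all large $N$, with probability at least $1/3$,*

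$$W_1\big(\hat\gamma_N,\mathcal M_1(Y)\big)\ge c_0N^{-1/s}\quad\text{and}\quad W_1\big(\hat\gamma_N,\mathcal M_{K_0}(Y)\big)\le\eta N^{-1/s}.$$

**• Separating the parts.** Let $\Omega_0$ be a cube $[-a,a]^d$ of diameter at most one. With $\mathbf 1=(1,\dots,1)$ and $2\le D\le K-1$, define the boxes

$$\Omega_1=10q\mathbf 1+(Y\times\{0\}),\qquad \Omega_i=\{10qi\mathbf 1\}\quad(2\le i\le D).$$

They all lie in $\mathcal X$ when $B\ge10qK$. Set $C_*=31(1+q)d^{3/2}$. It is essential that $C_*$ does not depend on $K$.

**Lemma 4.** *Let $\omega=\sum_{i=0}^Dw_i\omega_i$ be a distribution with $\omega_i$ a distribution on $\Omega_i$. Let $\nu\in\mathcal M_K$ and $\epsilon=\mathsf P_k(\nu,\omega)$, and suppose $C_*\epsilon<\min_iw_i$. Then there are integers $J_i\ge1$ with $\sum_iJ_i\le K$, and distributions $\nu_i\in\mathcal M_{J_i}(\Omega_i)$, such that*

$$w_1W_1(\nu_1,\omega_1)\le C_*\epsilon,\qquad w_0\mathsf P_k(\nu_0,\omega_0)\le C\epsilon,\qquad W_1\Big(\nu,\sum_iw_i\nu_i\Big)\le C\epsilon.$$

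*Here $C$ depends only on $q,d,K$.*

### Proof of Theorem 2

**• Choosing parameters.** Take $\eta=c_0/(4AC_*)$. Obtain $K_0$ from Lemma 3, then $K_1$ from Lemma 2, and set $K_*=K_1+2$. Define

$$\Lambda=\log n,\quad T=2K_1+4,\quad m=\lceil n^\kappa\Lambda^T\rceil,\quad r=\tfrac12m^{-d/(d-q)},\quad e_j=n^{-1/s}\Lambda^{2j+2-T}.$$

All statements below hold for sufficiently large $n$. Since $\kappa\ell/(\ell-q)=1/s$, Lemma 2 gives $\mathsf P_k(\pi_0,\pi_*)\le e_0$.

**• Making every hidden component necessary.** Lemma 2 locates the required number of components only between $K_0$ and $K_1$. We need a distribution for which losing a single component is costly.

Call $j\in\{0,\dots,K_1-K_0\}$ *attainable* if some $\pi\in\mathcal M_{K_1-j}(\Omega_0)$ satisfies

$$W_1(\pi,\pi_0)\le jr/K_1,\qquad \mathsf P_k(\pi,\pi_*)\le e_j.$$

The index $0$ is attainable, while $K_1-K_0$ is not, by Lemma 2. Fix the largest attainable $j$ and a corresponding $\pi$, and put $J=K_1-j>K_0$. Maximality and the triangle inequality give

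$$\pi'\in\mathcal M_{J-1}(\Omega_0),\quad \mathsf P_k(\pi',\pi_*)\le e_{j+1}\quad\Longrightarrow\quad W_1(\pi',\pi)>r/K_1. \tag{4}$$

**• Defining the data distribution.** We choose the weight of the noisy part so that its sampling error lies between $e_j$ and $e_{j+1}$. Define $w$ by

$$w^{1-1/s}n^{-1/s}=\Lambda e_j.$$

Then $\Lambda^{-2T}\le w\le\Lambda^{-1}$. Place $\gamma$ on $\Omega_1$, let $D=K-J$, and set

$$\mu=\frac12\pi+w\gamma+\frac{1/2-w}{D-1}\sum_{i=2}^D\delta_{10qi\mathbf 1}.$$

This uses $J+1+(D-1)=K$ components, so $\mu\in\mathcal M_K$.

Let $N_i$ be the number of samples in $\Omega_i$, and let $w_i=N_i/n$. Write $\hat\pi$ and $\hat\gamma$ for the empirical distributions within $\Omega_0$ and $\Omega_1$. Consider three events:

1. $w_i/\mu(\Omega_i)\in[1/2,2]$ for every $i$.
2. $\mathsf P_k(\hat\pi,\pi)\le e_0$.
3. The conclusions of Lemma 3 hold for $\hat\gamma$, with $N=N_1$.

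The first event has probability tending to one by Chebyshev's inequality. Condition on counts that satisfy it.

The definitions in (2) give $\kappa+1/\max\{k,2\}\ge1/s$. Indeed, $s=\max\{k,2\}$ when $k<q$, while $s\ge q$ and $\ell\ge\max\{k,2\}$ when $k\ge q$. Hence (3) yields

$$\mathbb E\,\mathsf P_k(\hat\pi,\pi)\le Cm^{-1}n^{-1/\max\{k,2\}}\Lambda\le Ce_0/\Lambda.$$

The second event thus has conditional probability tending to one. The third has conditional probability at least $1/3$. All three hold with probability at least $1/4$, and we assume them from now on.

**• Bounding the optimal training loss.** Put

$$h=w_1N_1^{-1/s}\in[\Lambda e_j/2,\ 2\Lambda e_j].$$

Form a competitor with weights $w_i$. Use $\pi_*$ on $\Omega_0$, the $K_0$-component approximation of $\hat\gamma$ on $\Omega_1$, and the point masses on the other boxes. It has at most $1+K_0+(D-1)\le K$ components, and its loss is at most $e_j+e_0+\eta h$.

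Both $e_j$ and $n^{-1/s-\delta}$ are $o(h)$. Every solution $\hat\nu$ therefore satisfies

$$\epsilon:=\mathsf P_k(\hat\nu,\hat\mu_n)\le2A\eta h=\frac{c_0h}{2C_*}. \tag{5}$$

**• Counting the components of a solution.** Since $h=o(\min_iw_i)$, Lemma 4 applies to $\hat\nu$ and $\hat\mu_n$. By (5),

$$W_1(\nu_1,\hat\gamma)\le\tfrac12c_0N_1^{-1/s}.$$

Lemma 3 forces $J_1\ge2$. Each point mass also takes a component, so

$$J_0\le K-2-(D-1)=J-1.$$

Since $w_0\ge1/4$, Lemma 4 also gives

$$\mathsf P_k(\nu_0,\pi_*)\le Ch+e_0+e_j\le\Lambda^2e_j=e_{j+1}.$$

Now (4) implies $W_1(\nu_0,\pi)>r/K_1$.

**• Bounding the estimation error.** Choose a 1-Lipschitz function $f$ on $\Omega_0$ with $\pi(f)=0$ and $\nu_0(f)=W_1(\nu_0,\pi)$. Then $|f|\le1$. Setting $f=0$ on the other boxes preserves its Lipschitz constant, and we extend it to a 1-Lipschitz function on $\mathbb R^d$. As $\mu(f)=0$, the last estimate of Lemma 4 gives

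$$W_1(\hat\nu,\mu)\ge\hat\nu(f)\ge w_0W_1(\nu_0,\pi)-C\epsilon\ge\frac r{4K_1}-Cn^{-1/s}.$$

Finally, $d>\ell$ implies $\kappa d/(d-q)<1/s$. The first term dominates, and the theorem follows. ∎

## 7 Proof of the upper bound

**• Recovering Wasserstein distance from projections.**

**Lemma 5.** *Let $\theta=1-q/\ell$ and $0<\delta<\theta$. For $\mu\in\mathcal M_K$ and any distribution $\nu$ on $\mathcal X$,*

$$W_1(\mu,\nu)\le C(q,k,K,B,\delta)\,d\,\mathsf P_k(\mu,\nu)^{\theta-\delta}.$$

*Proof.* Let $E$ be the support of $\mu$, and fix an integer $p>q$. Each step below is trivial if the projected distance in it exceeds one, because $\mathcal X$ has diameter $2B\sqrt d$. The case of distance zero follows by a limit.

**Step 1: From $\mathsf P_p$ to $W_1$.** Let $\epsilon=\mathsf P_p(\mu,\nu)\in(0,1]$ and $\lambda=\epsilon^{-q/p}$. Let $G$ be a $p\times d$ standard Gaussian matrix and put $L=\sqrt{2pd}$. By Markov's inequality, $\|G\|\le L$ with probability at least $1/2$.

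Define

$$b_G(y)=\sup\{|x-y|:\ x\in E,\ \lambda|G(x-y)|\le|x-y|\},$$

with $\sup\emptyset=0$. Then every $x\in E$ satisfies

$$|x-y|\le\lambda|G(x-y)|+b_G(y). \tag{6}$$

Fix $y\in\mathcal X$ and a radius $R=2^{1-j}B\sqrt d$ with $j\ge0$. By (F2), the set $\{x\in E:R/2<|x-y|\le R\}$ has an $R/(\lambda L)$-net of size at most $C(\lambda L/R)^q$.

If $\|G\|\le L$ and $b_G(y)\in(R/2,R]$, some net point $x'$ satisfies $|G(x'-y)|\le4|x'-y|/\lambda$. For a fixed $x'$, this has probability at most $(4/\lambda)^p$. Use a union bound and the inequality $\min\{1,z^q\}\le\min\{1,z\}$ to obtain

$$\mathbb E\big[b_G(y)\mathbf 1_{\{\|G\|\le L\}}\big]\le\sum_R\min\{R,\ CL\lambda^{1-p/q}\}\le CL\lambda^{1-p/q}(1+\log\lambda).$$

By Fubini's theorem, there is a matrix $G$ with $\|G\|\le L$ for which $\nu(b_G)$ is at most twice this bound. Lift an optimal coupling of $G_\sharp\mu$ and $G_\sharp\nu$ to a coupling of $\mu$ and $\nu$, and integrate (6). This gives

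$$W_1(\mu,\nu)\le\lambda L\epsilon+\nu(b_G)\le C\sqrt d\,\epsilon^{1-q/p}\log(e/\epsilon). \tag{7}$$

For $k\ge q+2$, taking $p=k$ proves the lemma.

**Step 2: From $\mathsf P_1$ to $\mathsf P_p$.** Now let $\epsilon=\mathsf P_1(\mu,\nu)\in(0,1]$. Fix $V\in\mathbb R^{d\times p}$ with $\|V\|\le1$, and put $\sigma=V^\top_\sharp(\mu-\nu)$. Testing with shifted cosines bounds the Fourier transform of $\sigma$ at $\xi$ by $|\xi|\epsilon$.

Let $\psi$ be a smooth even probability density on the unit ball, and let $\psi_t=t^{-p}\psi(\cdot/t)$. Plancherel's theorem gives $\|\sigma*\psi_t\|_2\le C\epsilon t^{-1-p/2}$.

The function $\sigma*\psi_t$ has integral zero. Its positive part is supported within distance $t$ of $V^\top E$, and for $t\le1$ this set has volume at most $Ct^{p-q}$ by (F2). Cauchy–Schwarz therefore gives

$$\|\sigma*\psi_t\|_1\le C\epsilon t^{-1-q/2}.$$

Let $f$ be 1-Lipschitz with $f(0)=0$. The identity

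$$f*\psi_t-f*\psi_{2t}=(f-f*\psi_{2t})*\psi_t-(f-f*\psi_t)*\psi_{2t}$$

shows that $|\sigma(f*\psi_t-f*\psi_{2t})|\le C\epsilon t^{-q/2}$ for $t\le1/2$. Also, $|\sigma(f*\psi_1)|\le C\sqrt d\,\epsilon$ and $|\sigma(f-f*\psi_t)|\le2t$. Summing over dyadic scales down to $t\asymp\epsilon^{2/(q+2)}$ yields

$$\mathsf P_p(\mu,\nu)\le C\sqrt d\,\mathsf P_1(\mu,\nu)^{2/(q+2)}.$$

For $k<q+2$, we have $\theta=2/(q+2)$. Combine the last display with Step 1, take $p$ sufficiently large, and use $\mathsf P_1\le\mathsf P_k$. ∎

**• Bounding statistical error.** We have

$$\mathbb E\,\mathsf P_k(\hat\mu_n,\mu)\le Cd\,n^{-1/s}\log(2n). \tag{8}$$

For $k<q$, this follows from (3). For $k\ge q$, it follows from $\mathsf P_k\le W_1$, (F2) and (T2).

**• Combining the bounds.** Since $\mu\in\mathcal M_K$, every solution satisfies

$$\mathsf P_k(\hat\nu,\mu)\le(A+1)\mathsf P_k(\hat\mu_n,\mu)+\zeta.$$

We may assume $\delta<\theta$. Lemma 5, Jensen's inequality and (8) give

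$$\mathbb E\,W_1(\hat\nu,\mu)\le Cd^2\big(n^{-1/s}\log(2n)\big)^{\theta-\delta}\le Cd^2n^{-\kappa+\delta}.$$

This proves Theorem 1. ∎

## 8 Conclusion and discussion

The projection layer of [1] costs a constant factor on linear data and a power of $n$ on nonlinear mixtures. We have determined that power for every width and latent dimension, uniformly over ambient dimensions and numbers of components. Several questions remain.

**Generator capacity.** Theorem 2 concerns a generator class that matches the model, and its hard distribution uses all $K$ components. A generator able to memorize the sample avoids the bound by returning $\hat\mu_n$. The rate at intermediate capacity is open.

**Fixed dimension and few components.** For fixed $d$, our upper and lower exponents differ by the factor $d/(d-q)$. The construction also needs many well-separated components, so it does not settle $K=1$.

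**Smoother components.** The upper bound applies to all components with Hölder index at least one, after normalization. The lower bound uses the whole Lipschitz class, and a smaller class of smooth generators may have a different exponent.

## Appendix A. Proof of Lemma 1

Put $F(V)=W_1(V^\top_\sharp\omega,V^\top_\sharp\mathbb E\omega)$. At most $C2^{jp}$ cubes of $\mathcal D_j$ meet the unit ball. By (T1) and Cauchy–Schwarz,

$$\mathbb EF(V)\le C2^{-j_0}+CM^{-1/2}\sum_{j=0}^{j_0}2^{j((p-\beta)/2-1)}.$$

Choosing $2^{j_0}\asymp M^{1/(p-\beta)}$ bounds this by $CM^{-1/(p-\beta)}\log M$.

By the bounded differences inequality, $F(V)-\mathbb EF(V)$ is sub-Gaussian with variance proxy $C/M$. The function $F$ is 2-Lipschitz in operator norm, and the admissible matrices have a $1/M$-net of size at most $(3M)^{dp}$. Therefore

$$\mathbb E\sup_VF(V)\le\sup_V\mathbb EF(V)+C\sqrt{d\log M/M}+2/M.$$

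Since $p-\beta\ge2$, the lemma follows. ∎

## Appendix B. Detailed proofs in Section 6

### B.1 Proof of Lemma 2

**Step 1: A random surface.** Let $(Z_j)_{j\in\mathbb Z^q}$ be independent and uniform on the unit ball of $\mathbb R^d$. Their multilinear interpolation is

$$\Xi(u)=\sum_j\phi(u-j)Z_j,\qquad \phi(u)=\prod_{i=1}^q(1-|u_i|)_+.$$

It takes values in the unit ball and is $2\sqrt q$-Lipschitz. The values $\Xi(u)$ and $\Xi(v)$ are independent when $|u-v|_\infty\ge2$.

Let $\omega_m$ be the pushforward of $\rho$ by $u\mapsto\Xi(mu)$, and put $M=m^q$. By invariance under integer translations, $\bar\omega=\mathbb E\omega_m$ does not depend on the integer $m$.

For $u\ne v$, let $a_j=\phi(u-j)-\phi(v-j)$. Multilinear interpolation reproduces affine functions, so $\sum_ja_j(j-u)=u-v$. At most $2^{q+1}$ coefficients are nonzero, and their indices satisfy $|j-u|\le\sqrt q+|u-v|$. Hence some $j$ has $|a_j|\ge c\min\{1,|u-v|\}$.

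Condition on all variables except this $Z_j$. For $V\in\mathbb R^{d\times p}$ with orthonormal columns, $V^\top Z_j$ has a bounded density. Thus

$$\mathbb P\big(|V^\top(\Xi(u)-\Xi(v))|\le t\big)\le C\left(\frac{t}{\min\{1,|u-v|\}}\right)^p. \tag{9}$$

We will also use $\int_{\mathbb R^q}\min\{1,(t/|z|)^p\}\,dz\le Ct^q$, which holds for $p>q$.

**Step 2: Its projections are close to their mean.** Take $p=\ell$ and $t=2^{-j}$. Independent pairs contribute no covariance. For the other pairs, the sum of the covariances over cubes is at most the probability of falling in the same cube. So (9) gives

$$\sum_{Q\in\mathcal D_j}\operatorname{Var}\big(V^\top_\sharp\omega_m(Q)\big)\le\frac1{M^2}\iint_{\substack{u,v\in[0,m]^q\\|u-v|_\infty<2}}\mathbb P\big(|V^\top(\Xi(u)-\Xi(v))|\le\sqrt\ell\,t\big)\,du\,dv\le\frac{Ct^q}{M}.$$

The distribution $\omega_m$ depends on $(m+1)^q$ variables. Changing one of them moves it by at most $2^{q+1}/M$ in $W_1$. Lemma 1 therefore applies with $\beta=q$.

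**Step 3: The surface is spread out.** Let $\tau=m^{-q/(d-q)}$, so that $\tau^d=\tau^q/M$. Apply (9) with $p=d$, separately for $|u-v|\le1$ and $|u-v|>1$. This gives

$$\mathbb E\,(\omega_m\otimes\omega_m)\{|x-y|\le3\tau\}\le C(\tau^q/M+\tau^d)\le C(\tau/m)^q.$$

By Markov's inequality, for each $m\ge2$ we can fix a realization satisfying both

$$\mathsf P_\ell(\omega_m,\bar\omega)\le Cm^{-q/(\ell-q)}\log m,\qquad(\omega_m\otimes\omega_m)\{|x-y|\le3\tau\}\le C(\tau/m)^q. \tag{10}$$

These constants depend only on $q,k,d$.

**Step 4: Rescaling.** For a constant $b\ge1$ to be chosen, put

$$a=b/m,\qquad m'=\lfloor m/(2\sqrt q\,b)\rfloor,\qquad K_1=\lceil2\sqrt q\,b\rceil^q.$$

Let $\pi_0$ and $\pi_*$ be the images of $\omega_m$ and $\omega_{m'}$ under $x\mapsto ax$. By (F1), they have at most $K_1$ components and one component, respectively. The first bound in (10), applied to $m$ and $m'$, gives the required estimate of $\mathsf P_k(\pi_0,\pi_*)$.

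Let $\nu\in\mathcal M_{K_0}(\Omega_0)$, and let $S$ be the $a\tau$-neighborhood of its support. By (F2), for large $m$ the set $S$ splits into $N\le K_0(2\sqrt q/(a\tau))^q$ pieces of diameter at most $3a\tau$. Cauchy–Schwarz and (10) yield

$$\pi_0(S)^2\le CN(\tau/m)^q\le CK_0b^{-q}.$$

Choose $b$ so large that this is at most $1/4$ and $K_1>K_0$. Then

$$W_1(\pi_0,\nu)\ge a\tau/2\ge\tfrac12m^{-d/(d-q)}.\qquad∎$$

### B.2 Proof of Lemma 3

In each case, we prove the lower bound with probability at least $0.4$. We then show that $N^{1/s}\,\mathbb E\,W_1(\hat\gamma_N,\mathcal M_{K_0}(Y))$ can be made arbitrarily small, uniformly in $N$, by increasing $K_0$. Markov's inequality completes the proof.

**(Case 1) $s=2$.** By Arzelà–Ascoli, some 1-Lipschitz $\varphi:I\to Y$ maximizes the variance of $\varphi_\sharp\rho$. Let $\gamma=\varphi_\sharp\rho$, and call its variance $v>0$.

*One component.* The continuous function $(\varphi-\rho(\varphi))^2$ vanishes somewhere and has positive integral, so it is not almost surely constant. The sample variance therefore obeys a nondegenerate central limit theorem. For some $c>0$ and all large $N$, it exceeds $v+cN^{-1/2}$ with probability at least $0.4$.

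Every member of $\mathcal M_1(Y)$ has variance at most $v$. Variance is $4\sqrt q$-Lipschitz with respect to $W_1$ on $Y$, which gives the lower bound.

*Many components.* Write the samples as $\varphi(U_i)$ with $U_i\sim\rho$. Split $I$ into $L^q$ equal cubes $Q$, let $N_Q$ count the $U_i$ in $Q$, and define

$$\nu=\sum_Q\frac{N_Q}{N}\,\varphi_\sharp\mathrm{Unif}(Q)\in\mathcal M_{L^q}(Y).$$

Condition on the cube containing each $U_i$. The empirical distribution function $\hat F(x)$ then has mean $F_\nu(x)$ and variance at most $N^{-2}\sum_QN_Q\mathbf 1_{\{x\in\varphi(Q)\}}$. Each $\varphi(Q)$ is an interval of length at most $\sqrt q/L$. By Cauchy–Schwarz,

$$\mathbb E\,W_1(\hat\gamma_N,\nu)=\mathbb E\int_0^{\sqrt q}|\hat F-F_\nu|\le\sqrt{q/(LN)}.$$

**(Case 2) $s\ge3$.** Let $\gamma$ be uniform on $[0,1]^s$. It is the image of $\rho$ under a coordinate projection. Denote the samples by $x_1,\dots,x_N$, and put $h=N^{-1/s}$.

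*One component.* Let $t=h/80$. Call a sample *isolated* if no other sample lies within distance $4t$ of it. Each sample fails to be isolated with probability at most $N(8t)^s\le10^{-3}$. Thus, for large $N$, the following both hold with probability at least $0.9$:

- At least $0.9N$ samples are isolated.
- The first coordinate has sample variance at least $0.08$.

On this event, suppose $g:I\to Y$ is 1-Lipschitz and $W_1(g_\sharp\rho,\hat\gamma_N)\le t/20$. Let $S$ be the union of the closed balls of radius $t$ around the isolated samples. Transporting mass from an isolated sample to the complement of $S$ costs at least $t$ per unit. Hence $\rho(g^{-1}(S))\ge0.85$.

On the disjoint balls of radius $2t$ around the isolated samples, define

$$\Phi(x)=x_i+2(|x-x_i|-t)_+\frac{x-x_i}{|x-x_i|},\qquad\Phi(x_i)=x_i.$$

Set $\Phi(x)=x$ elsewhere. This map is 2-Lipschitz and moves each point by at most $t$.

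Let $F$ be the first coordinate of $\Phi\circ g$. It takes finitely many values on $g^{-1}(S)$, so its gradient vanishes almost everywhere on that set. The Poincaré inequality on the unit cube, whose constant is less than $1/9$, gives

$$\operatorname{Var}_\rho F\le\tfrac19\int|\nabla F|^2\,d\rho\le\tfrac49\cdot0.15=\tfrac1{15}.$$

However, the law of $F$ is within $2t$ in $W_1$ of the first marginal of $\hat\gamma_N$. Its variance is therefore at least $0.08-O(t)$, a contradiction for large $N$. We may take $c_0=1/1600$.

*Many components.* Partition $[0,1]^s$ into $N$ boxes $Q_i$ of equal volume and aspect ratio at most three. To obtain this partition, recursively cut a box assigned $N'\ge2$ cells across its longest side, in the ratio $\lfloor N'/2\rfloor:\lceil N'/2\rceil$. All final side lengths lie in $[h/3,3h]$.

Let $z_i$ be the centers of the boxes. Their uniform distribution is within $Ch$ of $\gamma$ in $W_{5/4}$. By (T3) with $a=5/4$, an optimal matching labels the samples so that

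$$\mathbb E\,\frac1N\sum_i|x_i-z_i|^{5/4}\le Ch^{5/4}.$$

Fix $L\ge1$. Set $y_i=x_i$ if $|x_i-z_i|\le Lh$, and $y_i=z_i$ otherwise. Then

$$\mathbb E\,\frac1N\sum_i|x_i-y_i|\le CL^{-1/4}h.$$

For $u\in Q_i$, define

$$g(u)=u+\min\Big\{1,\frac{L^2\operatorname{dist}(u,\partial Q_i)}h\Big\}(y_i-u).$$

This map takes values in $[0,1]^s$ and is the identity on every box boundary. Since $|y_i-u|\le CLh$ on $Q_i$, it is globally $CL^3$-Lipschitz. By (F1), $g_\sharp\gamma\in\mathcal M_{K_0}(Y)$ with $K_0$ independent of $N$.

On $Q_i$, the map equals $y_i$ except on a fraction $C/L^2$ of the volume. On that exceptional set, it is within $CLh$ of $y_i$. Consequently,

$$\mathbb E\,W_1(g_\sharp\gamma,\hat\gamma_N)\le C(L^{-1/4}+L^{-1})N^{-1/s}.\qquad∎$$

### B.3 Proof of Lemma 4

Let $\Omega=\bigcup_i\Omega_i$, and let $\mathrm{pr}_l$ denote the $l$-th coordinate projection. Each interval $\mathrm{pr}_l\Omega_i$ contains $10qi$ and lies within $\sqrt q$ of it. Intervals with different $i$ are at least $8q$ apart.

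**Step 1: The distribution $\nu$ is close to $\Omega$.** Define

$$\Delta(x)=\sum_{l=1}^d\Big[\operatorname{dist}(x_l,\mathrm{pr}_l\Omega)+(|x_l-x_1|-2\sqrt q)_+\Big].$$

Each term vanishes on $\Omega$ and depends on one linear functional. The two types of terms have Lipschitz constants at most $1$ and $\sqrt2$. Hence $\nu(\Delta)\le3d\epsilon$.

Given $x$, choose $i$ with $\operatorname{dist}(x_1,\mathrm{pr}_1\Omega_i)\le\Delta(x)$. Then, for every $l$,

$$|x_l-10qi|\le3\sqrt q+2\Delta(x).$$

If $\Delta(x)\ge\sqrt q$, this gives $\operatorname{dist}(x_l,\mathrm{pr}_l\Omega_i)\le5\Delta(x)$. If $\Delta(x)<\sqrt q$, every other interval is farther than $\Delta(x)$ from $x_l$, so $\operatorname{dist}(x_l,\mathrm{pr}_l\Omega_i)\le\Delta(x)$. Since $\Omega_i$ is a box, both cases give $\operatorname{dist}(x,\Omega)\le5\sqrt d\,\Delta(x)$. Thus

$$\int\operatorname{dist}(x,\Omega)\,d\nu\le15d^{3/2}\epsilon.$$

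**Step 2: Assigning components to boxes.** Assign each component of $\nu$ to a box $\Omega_i$ nearest to its support. The support has diameter at most $\sqrt q$, so each of its points satisfies

$$\operatorname{dist}(x,\Omega_i)\le\operatorname{dist}(x,\Omega)+\sqrt q.$$

If $\operatorname{dist}(x,\Omega)<\sqrt q$, the separation of the boxes forces $\Omega_i$ to be the box nearest to $x$. In all cases, $\operatorname{dist}(x,\Omega_i)\le2\operatorname{dist}(x,\Omega)$.

Compose each component with the nearest-point projection onto its box, which is 1-Lipschitz. The resulting distribution $\tilde\nu\in\mathcal M_K$ satisfies

$$W_1(\nu,\tilde\nu)\le30d^{3/2}\epsilon,\qquad\mathsf P_k(\tilde\nu,\omega)\le\epsilon':=31d^{3/2}\epsilon.$$

Let $\tilde w_i=\tilde\nu(\Omega_i)$. There is a 1-Lipschitz function of $x_1$ equal to one on $\Omega_i$ and zero on the other boxes. Testing with it gives $|\tilde w_i-w_i|\le\epsilon'$.

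In particular, $\tilde w_i>0$, so box $i$ receives some number $J_i\ge1$ of components. Let $\nu_i$ be the normalized restriction of $\tilde\nu$ to $\Omega_i$. Changing the weights from $\tilde w_i$ to $w_i$ costs at most $K\operatorname{diam}(\Omega)\epsilon'$ in $W_1$. This proves the third estimate of the lemma.

**Step 3: The errors within the boxes.** Let $f$ be 1-Lipschitz on $\Omega_1$ and vanish at one point, so that $|f|\le q$. Regard $f$ as a function of the first $s_0$ coordinates, and set it to zero on the projections of the other boxes. By separation it remains 1-Lipschitz, and it extends to a 1-Lipschitz function on $\mathbb R^{s_0}$. Since $s_0\le k$,

$$|\tilde w_1\nu_1(f)-w_1\omega_1(f)|\le\epsilon'.$$

It follows that $w_1W_1(\nu_1,\omega_1)\le(1+q)\epsilon'=C_*\epsilon$, which is the first estimate.

Finally, $\nu_i=\omega_i$ for $i\ge2$, because these boxes are single points. Therefore

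$$w_0(\nu_0-\omega_0)=\Big(\sum_iw_i\nu_i-\nu\Big)+(\nu-\omega)-w_1(\nu_1-\omega_1).$$

The triangle inequality for the seminorm $\mathsf P_k$ gives the second estimate. ∎
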